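# The Approximation Threshold of Nonparametric Multiproduct Pricing

Claude

*Autonomous unpublished manuscript*

In the RANK PRICING problem of Rusmevichientong, Van Roy, and Glynn (2006), a firm holds a sample of $M$ consumers, each described by a budget and a ranked list of products. Each consumer buys the first product on her list that she can afford, and the firm seeks prices that maximize revenue. The best single price for all products comes within a factor $1+\ln M$ of the optimum. To our knowledge, no asymptotically better guarantee was known, and a constant factor had not been ruled out.

We show that the right factor is $\ln M/\ln\ln M$. A deterministic polynomial-time algorithm achieves $(1+o(1))\ln M/\ln\ln M$. It is NP-hard to improve the order of this ratio, and its leading constant cannot be improved unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Assuming only $\mathrm P\neq\mathrm{NP}$, we obtain the asymptotically exact thresholds $\ln B/\ln\ln B$ for integer budgets up to $B$ and $L/\ln L$ for $L$ distinct budgets.

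Finally, we show that under a price ladder, that is, a prescribed order of the prices, one minimum cut gives optimal prices. All of the difficulty therefore lies in choosing the ladder.

*Subject classifications:* pricing: multiproduct pricing; analysis of algorithms: approximation algorithms, computational complexity.

## 1. Introduction

A firm that records its customers' budgets and preferences can set prices without fitting a demand curve, by maximizing revenue over the records themselves. Rusmevichientong et al. (2006) developed this approach for data gathered by General Motors. They proved that a sample of nearly linear size in the number of products suffices. They also proved that the resulting optimization problem is NP-hard, and so they fixed the order of the prices in advance and applied a heuristic. This left open how much of the revenue present in the data an efficient algorithm can collect.

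Table 1 shows what makes the question delicate. No single price earns more than 4 from these consumers. If each bought the cheapest product on her list, no price vector would earn more than 4 either. Because they buy by rank, the prices $(4,2,1)$ collect every budget in full, although the lists say nothing about the budgets.

**Table 1.** Purchases at the prices $p_1=4$, $p_2=2$, $p_3=1$.

| Budget | Ranked list | Product bought | Payment |
|---|---|---|---|
| 4 | (1, 2, 3) | 1 | 4 |
| 2 | (1, 2, 3) | 2 | 2 |
| 1 | (1, 2, 3) | 3 | 1 |
| 1 | (1, 2, 3) | 3 | 1 |

A ranked list thus lets the firm sort consumers by budget. We show that random prices exploit this effect whenever lists are long. We also show that, in the worst case, efficient algorithms can gain essentially nothing more.

### 1.1. Problem Formulation

There are products $1,\dots,n$. A consumer profile $\omega=(b,Z)$ consists of a positive integer budget $b$ and an ordered list $Z$ of distinct products. At prices $p$, her payment $R(p,\omega)$ is the price of the first product in $Z$ that costs at most $b$. If there is no such product, she pays nothing.

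**RANK PRICING**

*Instance:* A number $n$ of products and profiles $\omega_1,\dots,\omega_M$.

*Problem:* Find nonnegative prices $p$ that maximize $\sum_{j=1}^M R(p,\omega_j)$.

The original model also has competitors' products at fixed prices. These can be eliminated: cut each list just before its first affordable competing product, and delete the competing products that remain. We write $p_i=\infty$ for a price above all budgets. Lowering all such prices to the largest budget never reduces revenue.

Let OPT denote the optimal revenue. An algorithm has *ratio* $\alpha$ if it always earns at least $\mathrm{OPT}/\alpha$. Let $H_k=1+1/2+\dots+1/k$.

For a set of budgets $V=\{v_1<\dots<v_L\}$, put $v_0=0$ and define the *spread*

$$\Lambda(V)=\sum_{\ell=1}^L\Big(1-\frac{v_{\ell-1}}{v_\ell}\Big)\le\min\Big\{L,\ 1+\ln\frac{v_L}{v_1}\Big\}.\tag{1.1}$$

EXAMPLE 1.1. The set $\{1,\dots,B\}$ has spread $H_B$. For $L\ge2$, the set $\{1,L,\dots,L^{L-1}\}$ has spread between $L-1$ and $L$.

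### 1.2. Literature Review

The study of approximation algorithms for these models began with Aggarwal et al. (2004) and Guruswami et al. (2005), who obtained logarithmic guarantees from a single price. Their argument gives the ratio $H_M$ for RANK PRICING. Berbeglia and Joret (2020) related uniform pricing to revenue-ordered assortments, and the quantity (1.1) appears in their analysis. Calvete et al. (2019) developed integer programming methods for RANK PRICING.

On the negative side, the reduction from MAX CUT in Rusmevichientong et al. (2006) rules out ratios close to 1. Much stronger bounds are known for neighboring models. Briest and Krysta (2006) proved hardness within a small power of $\log M$ for consumers who buy the cheapest product, and for consumers who buy by rank but have a separate budget for each product. For the former model, Chalermsook et al. (2012) raised the exponent to $1-\epsilon$, and Chalermsook et al. (2013) proved hardness within $k^{1-\epsilon}$ for lists of length $k$. Aouad et al. (2018) proved nearly tight bounds for choosing an assortment at fixed prices. In each of these models, the sorting effect of Table 1 is absent or can be switched off. We know of no earlier superconstant lower bound for ranked lists with one budget per consumer.

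Under a price ladder, Aggarwal et al. (2004) gave an approximation scheme. Briest and Krysta (2006) showed that exact optimization is strongly NP-hard when budgets depend on the product. Rusmevichientong et al. (2006) left the complexity of their single-budget problem open.

Our proofs use several existing ideas. The treatment of short lists is the random restriction method of Balcan and Blum (2007) and Briest and Krysta (2006). Representing local assignments by separate objects goes back to Feige et al. (1996), and sparsifying the conflicts among them to Trevisan (2001). Geometrically spaced levels of equal value appear in Demaine et al. (2008) and in the pricing lower bounds above. The blank label in §4.1 is modeled on the dummy questions of Feige and Kilian (2000) and the anchors of Bavarian et al. (2017).

### 1.3. Contributions and Organization

Our first result, proved in §2, improves on uniform pricing by an unbounded factor.

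THEOREM 1.1. *RANK PRICING has a deterministic polynomial-time algorithm with ratio $(1+o(1))\ln M/\ln\ln M$. When the budgets lie in a given set of spread at most $\Lambda$, it has one with ratio $(1+o(1))\Lambda/\ln\Lambda$, where $o(1)$ refers to $\Lambda\to\infty$.*

Our main result is that these ratios are optimal.

THEOREM 1.2. *Let $\epsilon>0$.*

*(a) There is $\Lambda_0$ with the following property. For every fixed finite set $V$ of positive integers with spread $\Lambda\ge\Lambda_0$, it is NP-hard to achieve the ratio $(1-\epsilon)\Lambda/\ln\Lambda$ on instances with budgets in $V$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm has ratio $(1-\epsilon)\ln M/\ln\ln M$ for all large $M$.*

*(c) For an absolute constant $c_0>0$, it is NP-hard to achieve the ratio $c_0\ln M/\ln\ln M$ for all large $M$.*

The assumption in (b) is the one under which Feige (1998) determined the threshold for set cover. The bounds in (a) and (b) hold even when some price vector collects a $1-\epsilon$ fraction of the sum of all budgets.

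Section 3 reduces a combinatorial gap problem to pricing. Section 4 proves that this gap problem is hard, using a repetition lemma proved in Appendix A, and deduces Theorem 1.2. Section 5 solves the problem with a price ladder, and §6 concludes.

## 2. An Algorithm Based on Random Prices

We treat short and long lists separately. For short lists, we withdraw most products so that the rest can be priced one at a time. For long lists, we draw prices independently and let the rankings sort the consumers.

### 2.1. Short Lists

LEMMA 2.1. *Given $k\le n$, one can find in polynomial time prices that earn at least $1/(8k)$ times the largest revenue obtainable from the consumers whose lists have length at most $k$.*

PROOF. Take a prime $P$ between $\max\{n,4k\}$ and twice that number, and choose $\xi,\xi'$ independently and uniformly modulo $P$. Keep product $i$ if the residue of $\xi+i\xi'$ is less than $\lfloor P/(2k)\rfloor$, and otherwise set $p_i=\infty$. Products are kept pairwise independently, with a common probability $\tau\in[1/(4k),1/(2k)]$. Price each kept product optimally for the consumers whose lists contain it and no other kept product.

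Fix any prices $p^*$, and consider a consumer with a short list who buys $i$ under $p^*$. With probability at least $\tau(1-(k-1)\tau)\ge1/(8k)$, product $i$ is the only kept product on her list. She would then pay $p_i^*$ if offered that price. Hence the expected revenue meets the stated bound. Trying all $P^2$ pairs $(\xi,\xi')$ removes the randomness. □

### 2.2. Long Lists

We use a price distribution under which the average affordable price is the same fraction of every budget.

LEMMA 2.2. *Suppose the budgets lie in a given set $V$ of spread at most $\Lambda$, and let $\theta>0$ be rational. Let $W$ be the sum of the budgets of the consumers whose lists have length at least $k$. One can find in polynomial time prices that earn at least*

$$\frac{\theta}{1+\theta}\Big(1-\exp\big(-ke^{-\theta\Lambda}\big)\Big)W.$$

PROOF. Define $F_L=1$ and

$$F_{\ell-1}=\frac{F_\ell}{1+\theta(1-v_{\ell-1}/v_\ell)},\qquad \ell=L,\dots,1.$$

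Then $F_\ell\ge e^{-\theta\Lambda}$ for all $\ell$. Draw the prices independently from $\{v_0,\dots,v_L\}$, with $\Pr\{p_i\le v_\ell\}=F_\ell$. The recursion gives

$$v_\ell(F_\ell-F_{\ell-1})=\theta F_{\ell-1}(v_\ell-v_{\ell-1})=\frac{\theta}{1+\theta}\,(v_\ell F_\ell-v_{\ell-1}F_{\ell-1}).$$

Summing these identities, we obtain

$$E\big[p_i\mathbf 1(p_i\le v_\ell)\big]=\frac{\theta}{1+\theta}\,v_\ell F_\ell .$$

A consumer with budget $v_\ell$ and a list of length $k'\ge k$ therefore pays in expectation

$$\sum_{j=1}^{k'}(1-F_\ell)^{j-1}\frac{\theta}{1+\theta}\,v_\ell F_\ell=\frac{\theta}{1+\theta}\,v_\ell\big(1-(1-F_\ell)^{k'}\big).$$

Since $(1-F_\ell)^{k'}\le\exp(-ke^{-\theta\Lambda})$, the bound holds in expectation.

All probabilities are rationals of polynomial length. When some prices are fixed, the expected revenue can still be computed exactly, by summing over the position of each consumer's purchase. We can thus fix the prices one at a time without lowering the expectation. □

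PROOF OF THEOREM 1.1. For large $\Lambda$, let $k=\lceil\Lambda/\ln^2\Lambda\rceil$, and choose a rational $\theta$ with

$$\ln k-\ln\ln k-1\le\theta\Lambda\le\ln k-\ln\ln k .$$

Apply Lemma 2.1 with $\min\{k,n\}$ and Lemma 2.2 with $k$, and return the better price vector. OPT is at most $W$ plus the best revenue from the short lists. The ratio is therefore at most

$$8k+\frac{1+1/\theta}{1-1/k}=(1+o(1))\frac{\Lambda}{\ln\Lambda}.$$

For the bound in $M$, ignore consumers with empty lists and let $b_{\max}$ be the largest remaining budget. The consumers with budgets below $b_{\max}/M$ pay at most $b_{\max}$ in total, and the single price $b_{\max}$ earns at least that much. The other budgets have spread at most $1+\ln M$ by (1.1). Run the algorithm above on those consumers, and keep the single price $b_{\max}$ as a further candidate. This adds at most 1 to the ratio. □

## 3. From Labeled Systems to Pricing

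Each list in our reduction begins with *decoys* and ends with *targets*. The decoys are chosen without regard to the consumer's budget and are placed in random order, so they earn little. The targets depend on the budget and can collect all of it. However, a product that is a target for one consumer is a decoy for others. The firm can sell many targets only by solving a hard consistency problem.

Lemma 2.2 shows that this plan requires short lists. To reach the constant in Theorem 1.2, we must keep their length to about $\Lambda^{1+o(1)}$.

### 3.1. Labeled Systems

A *labeled system of type $(A,J)$* has a finite set $C$ of *tests*. Each test $c$ has

- a set $X_c$ of at most $A$ *answers*;
- a set $Y_c$ of at most $J$ *labels*, with rational weights $w_c(y)\in[0,1]$;
- a set $\lambda(x)\subseteq Y_c$ for each answer $x\in X_c$.

Different tests have disjoint sets of answers, but they may share labels. For a set $S$ of answers, let $\lambda(S)=\bigcup_{x\in S}\lambda(x)$ and

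$$\mathrm{load}_c(S)=\sum_{y\in\lambda(S)\cap Y_c}w_c(y).$$

We say that $S$ *meets* $c$ if $S\cap X_c\ne\emptyset$. The system is *complete* if some $S$ meets every test and has load at most 1 at every test. It is *$(\delta,G)$-sound* if, for every $S$ and a uniformly random test $c$,

$$\Pr\{S\text{ meets }c\text{ and }\mathrm{load}_c(S)\le G\}\le\delta .$$

Let $\mathcal B$ be a multiset of $T$ budgets with distinct values $v_1<\dots<v_L$, and let $b$ be a uniformly random member. We write

$$\mu=E[b],\qquad u=\max_{z\ge0}\ z\Pr\{b\ge z\}.$$

These are the revenues per consumer from collecting every budget and from the best single price.

THEOREM 3.1. *Fix a rational $\epsilon\in(0,1)$ and a positive integer $\kappa$. Suppose we are given a labeled system of type $(A,J)$, a multiset $\mathcal B$, and a rational $\delta\in(0,1)$. Let $G>0$ satisfy*

$$\Big(\frac{4\kappa}{\epsilon G}\Big)^{\kappa}\le\delta,\tag{3.1}$$

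*and put $d=\lceil4J/\delta\rceil$ and $k=\kappa AJd$. One can construct deterministically, in time polynomial in the input size and $k$, a RANK PRICING instance with the following properties.*

*(i) Its budgets come from $\mathcal B$, and its lists have length at most $k+A$. It has $M=TQ$ consumers, where $1\le Q\le(2|C|LAJ/\delta)^\gamma$ and $\gamma$ depends only on $\epsilon$ and $\kappa$.*

*(ii) If the system is complete, then $\mathrm{OPT}/M\ge(1-\epsilon)\mu$.*

*(iii) If the system is $(\delta,G)$-sound, then $\mathrm{OPT}/M\le(1+\epsilon)H_k\,u+3\delta\mu$.*

We use two tools. By Chebyshev's inequality, if pairwise independent events have probabilities summing to $z>0$, then the probability that none occurs is at most $1/z$. The second tool supplies the random orders.

LEMMA 3.1 (Indyk 2001). *For fixed $\epsilon>0$, one can construct in time polynomial in $k$ a multiset $\mathcal O$ of orderings of $\{1,\dots,k\}$ with the following property. For every subset $I$ and every $i\in I$, the fraction of orderings in which $i$ is first among $I$ is at most $(1+\epsilon)/|I|$.*

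Indyk states this for hash functions. To obtain orderings, use his family with error $\epsilon/2$ and a range whose size is a sufficiently large multiple of $k^2/\epsilon$, and break ties by index.

### 3.2. The Construction

There is one product $(x,\ell)$ for each answer $x$ and each level $\ell\in\{1,\dots,L\}$. Let

$$\pi_\ell=v_\ell\Pr\{b=v_\ell\}/\mu$$

be the share of the total budget held at level $\ell$. For each label $y$, let $C_y=\{c:y\in Y_c\}$.

Take a prime $P$ between $\max\{2|C|L,d\}$ and twice that number, and identify the field $\mathbb F_P$ with $\{0,\dots,P-1\}$. Note that $P\ge d\ge J$. For each label $y$, fix a map

$$\varphi_y:\mathbb F_P\to C_y\times\{1,\dots,L\}$$

under which each pair $(c,\ell)$ has at least $P\pi_\ell/(2|C_y|)$ preimages. Such a map exists because these numbers, rounded up, sum to at most $P/2+|C|L\le P$.

A *template* consists of a test and an ordered set $D$ of decoys. It is generated as follows.

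1. Choose a test $c$ uniformly, and number its labels $y_1,y_2,\dots$. Start with $D=\emptyset$.
2. Perform $\kappa$ independent rounds. In each round, choose $\xi,\xi'\in\mathbb F_P^3$ independently and uniformly, and give the label $y=y_j$ the triple $(\zeta_0,\zeta_1,\zeta_2)=\xi+j\xi'$.
   - The label is *active* if $\zeta_0<\lfloor\epsilon w_c(y)P/\kappa\rfloor$.
   - Its *samples* are the pairs $\varphi_y(\zeta_1+i\zeta_2)$ for $i=1,\dots,d$.
   - For each sample $(c',\ell')$ of an active label $y$, add to $D$ every product $(x',\ell')$ with $x'\in X_{c'}$ and $y\in\lambda(x')$.
3. Now $|D|\le k$. Number the members of $D$ in a fixed way, and order them by a uniformly random member of $\mathcal O$.

Within a round, the triples of different labels are uniform and pairwise independent. The samples of one label are pairwise independent, and they are independent of whether that label is active.

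The experiment has $Q=|C|P^{6\kappa}|\mathcal O|$ equally likely outcomes. For each outcome and each of the $T$ members of $\mathcal B$, we create one consumer with that budget. If her budget is $v_\ell$, her list begins with $D$ in the chosen order. It continues with her *targets*, which are the products $(x,\ell)\notin D$ with $x\in X_c$.

This proves part (i) of Theorem 3.1. For a uniformly random consumer, the template and the budget are independent.

### 3.3. Revenue Bounds

LEMMA 3.2. *If the system is complete, then $\mathrm{OPT}/M\ge(1-\epsilon)\mu$.*

PROOF. Let $S$ witness completeness. Price $(x,\ell)$ at $v_\ell$ if $x\in S$, and at $\infty$ otherwise. A product with a finite price can enter $D$ only through an active label in $\lambda(S)$. Given $c$, a union bound shows that this has probability at most $\kappa\cdot(\epsilon/\kappa)\,\mathrm{load}_c(S)\le\epsilon$.

Suppose it does not happen. Since $S$ meets $c$, some target has a finite price, and every such target is priced at exactly the consumer's budget. She therefore pays her budget. The event in question depends only on the template, so the bound follows. □

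For the next two lemmas, fix arbitrary prices $p$ and draw a consumer uniformly.

LEMMA 3.3. *Her expected payment for decoys is at most $(1+\epsilon)H_k\,u$.*

PROOF. Condition on the set $D$, and list its members as $z_1,z_2,\dots$ in nondecreasing order of price. If she buys $z_i$, then $b\ge p_{z_i}$, so all of $z_1,\dots,z_i$ are affordable. Hence $z_i$ must be first among them on her list. The ordering is independent of the budget. By Lemma 3.1, the expected payment for $z_i$ is at most

$$\frac{1+\epsilon}{i}\,p_{z_i}\Pr\{b\ge p_{z_i}\}\le\frac{(1+\epsilon)u}{i}.$$

Summing over $i\le k$ proves the lemma. □

The next proof pools the cheap products of all lower levels. This pooling is the reason that $d$, and hence the list length, does not grow with $L$.

LEMMA 3.4. *If the system is $(\delta,G)$-sound, her expected payment for targets is at most $3\delta\mu$.*

PROOF. She pays at most her budget. By the definition of $\pi$, it suffices to show that a target is bought with probability at most $3\delta$ when the level $\ell$ is drawn from $\pi$, independently of the template.

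Say that $(c,\ell)$ *supports* a label $y$ if some $x\in X_c$ has $y\in\lambda(x)$ and $p_{(x,\ell)}\le v_\ell$. Define

$$\tau_\ell(y)=\frac1{|C_y|}\sum_{c'\in C_y}\ \sum_{\ell'\le\ell}\pi_{\ell'}\,\mathbf 1\big((c',\ell')\text{ supports }y\big).$$

Call $y$ *heavy at $\ell$* if $\tau_\ell(y)\ge4/d$, and *light at $\ell$* otherwise. Let $S_\ell$ be the set of answers all of whose labels are heavy at $\ell$.

Suppose she buys the target $(x,\ell)$. Then $(c,\ell)$ supports every label of $x$, and no decoy is affordable. So at least one of the following events occurs.

- $E_1$: the pair $(c,\ell)$ supports a label that is light at $\ell$.
- $E_2$: the set $S_\ell$ meets $c$, and $\mathrm{load}_c(S_\ell)\le G$.
- $E_3$: $\mathrm{load}_c(S_\ell)>G$, and no decoy costs at most $v_\ell$.

*The event $E_1$.* Fix a label $y$ that is light at some level, and let $\ell(y)$ be the highest such level. The probability that $(c,\ell)$ supports $y$ while $y$ is light at $\ell$ is at most

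$$\frac{|C_y|}{|C|}\,\tau_{\ell(y)}(y)<\frac{4|C_y|}{d|C|}.$$

Since $\sum_y|C_y|\le J|C|$, we get $\Pr(E_1)\le4J/d\le\delta$.

*The event $E_2$.* Soundness, applied to $S_\ell$ for each $\ell$, gives $\Pr(E_2)\le\delta$.

*The event $E_3$.* Fix $(c,\ell)$ with $\mathrm{load}_c(S_\ell)>G$, and consider one round. Say that a label $y\in\lambda(S_\ell)\cap Y_c$ *succeeds* if it is active and one of its samples $(c',\ell')$ supports $y$ and has $\ell'\le\ell$. A success puts into $D$ a product of price at most $v_{\ell'}\le v_\ell$.

Each such label is heavy at $\ell$. By the choice of $\varphi_y$, each of its samples has the required property with probability at least $2/d$. By pairwise independence, one of the $d$ samples has it with probability at least $1/2$. The label is active with probability at least $\epsilon w_c(y)/\kappa-1/P$. The success probabilities therefore sum to at least

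$$\frac12\Big(\frac{\epsilon G}{\kappa}-\frac JP\Big)\ge\frac{\epsilon G}{4\kappa},$$

because $J\le P$ and (3.1) implies $\epsilon G/\kappa\ge4$.

The successes of different labels are pairwise independent. Hence the round has no success with probability at most $4\kappa/(\epsilon G)$. The $\kappa$ rounds are independent, so (3.1) gives $\Pr(E_3)\le\delta$. □

Lemma 3.2 proves part (ii) of Theorem 3.1, and Lemmas 3.3 and 3.4 prove part (iii).

## 4. Hardness of Approximation

We obtain hard labeled systems from probabilistically checkable proofs. A *constraint system* is a multiset of constraints, each given by a set of variables and a list of satisfying assignments to them. Its *value* is the largest fraction of constraints that one assignment satisfies.

### 4.1. The Sharp Constant

Theorem 3.1 gives about $AJ^2/\delta$ decoys, and we will take $1/\delta$ close to $\Lambda$. We therefore need $A$ and $J$ to be very small powers of $1/\delta$, while $G$ remains a positive power of $1/\delta$. We start from the following result.

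THEOREM 4.1 (Håstad and Khot 2005). *For every positive integer $h$, consider Boolean constraint systems with at most $q=h^2+4h$ variables per constraint. It is NP-hard to distinguish those of value 1 from those of value at most $2^{1-h^2}$.*

We may also bound the number of satisfying assignments. If a uniformly random assignment satisfies more than a $2^{1-h^2}$ fraction of the constraints in expectation, the instance must be satisfiable, and we replace it by a trivial one. Otherwise, the average constraint has at most $2^{4h+1}$ satisfying assignments. Deleting those with more than twice that number removes at most half of the constraints, so it at most doubles the value. Thus Theorem 4.1 holds with at most $a$ satisfying assignments per constraint and with value at most $s$ in the negative case, where

$$a=2^{4h+2},\qquad s=2^{2-h^2}.$$

From such a constraint system we form a *base system*. Its tests are the constraints, and the answers of a test are its satisfying assignments. A constraint $c$ on $q_c\le q$ variables has the following labels:

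- a label $(i,\sigma)$ of weight $1/(2q)$ for each of its variables $i$ and each bit $\sigma$;
- a blank label $\bot$, shared by all tests, of weight $1-q_c/(2q)\ge1/2$.

An answer $x$ carries $\bot$ and the labels $(i,x(i))$. Its labels have total weight exactly 1.

The *$r$th power* of the base system has tests $c=(c_1,\dots,c_r)$, with

$$X_c=\prod_j X_{c_j},\quad Y_c=\prod_jY_{c_j},\quad\lambda(x)=\prod_j\lambda(x_j),\quad w_c(y)=\prod_jw_{c_j}(y_j).$$

Its type is $(a^r,(2q+1)^r)$. Let $t$ be a positive integer such that

$$a\big(1+1/(2q)\big)^{-t}\le\sqrt{as}.\tag{4.1}$$

LEMMA 4.1. *If the constraint system is satisfiable, the $r$th power is complete. If its value is at most $s$, the $r$th power is $\big((4\sqrt{as})^r,\,2^{r/t}\big)$-sound.*

Appendix A contains the proof.

We now fix the parameters for parts (a) and (b) of Theorem 1.2. It suffices to prove both parts with $1-O(\epsilon)$ in place of $1-\epsilon$, where this implied constant is absolute and $\epsilon$ is a small rational. All other implied constants in this subsection may depend on $\epsilon$.

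Choose an even $h\ge10$ so large that $a(2q+1)^2\le2^{\epsilon h^2/4}$. Then $4\sqrt{as}=2^{4+2h-h^2/2}\le2^{-h^2/4}$. Put

$$\delta=2^{-rh^2/4},\qquad G=2^{r/t},\qquad\kappa=th^2 .$$

The $r$th power is $(\delta,G)$-sound in the negative case, and its type satisfies $AJ^2\le\delta^{-\epsilon}$. Since $G^{-\kappa}=\delta^4$, condition (3.1) holds for all large $r$. The number $k$ in Theorem 3.1 satisfies

$$k\le5\kappa\,\delta^{-1-\epsilon},\qquad H_k\le(1+\epsilon)\ln(1/\delta)+O(1).\tag{4.2}$$

The *gap* of the reduction is the lower bound in Theorem 3.1(ii) divided by the upper bound in Theorem 3.1(iii). An algorithm whose ratio is below the gap distinguishes the two cases.

PROOF OF THEOREM 1.2(a). Let $\mathcal B$ be a fixed multiset on $V$ with $\Pr\{b\ge v_\ell\}=v_1/v_\ell$. Then $u=v_1$ and

$$\mu=\sum_\ell(v_\ell-v_{\ell-1})\frac{v_1}{v_\ell}=v_1\Lambda .$$

Let $r$ be the least integer with $1/\delta\ge\Lambda$, so that $1/\delta=O(\Lambda)$. If $\Lambda_0$ is large enough, (3.1) holds. Because $r$ is a constant, the reduction takes polynomial time. By (4.2), its gap is at least

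$$\frac{(1-\epsilon)\Lambda}{(1+\epsilon)H_k+3}\ge\frac{(1-\epsilon)\Lambda}{(1+\epsilon)^2\ln\Lambda+O(1)}\ge(1-4\epsilon)\frac{\Lambda}{\ln\Lambda},$$

provided again that $\Lambda_0$ is large enough. □

For bounds in $M$, we need a multiset of $T$ budgets with $\mu/u$ close to $\ln T$ and few distinct values. Define $\mathcal B_T$ by letting its $j$th member, for $j=1,\dots,T$, be the largest integer of the form $\lceil(1+\epsilon)^i\rceil$, $i\ge0$, that is at most $T/j$. This member lies between $\lfloor T/j\rfloor/(1+\epsilon)$ and $T/j$. Hence

$$L=O(\log T),\qquad u\le1,\qquad\frac{\ln T-1}{1+\epsilon}\le\mu\le1+\ln T.\tag{4.3}$$

PROOF OF THEOREM 1.2(b). Start from a satisfiability instance of size $N$, and let $m=N^{O(1)}$ be the number of constraints obtained from it. By repeating all constraints equally often, we may assume $m\ge N$. Choose $r=O(\log\log m)$ so that

$$(\ln m)^{1+\epsilon}\le1/\delta=O\big((\ln m)^{1+\epsilon}\big).$$

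Let $\gamma$ be the constant in Theorem 3.1. Apply that theorem to the $r$th power and to $\mathcal B_T$, with $T=m^{\lceil2\gamma/\epsilon\rceil r}$.

There are $m^r$ tests, and $LAJ/\delta$ is polylogarithmic in $m$. For large $m$, it follows that $Q\le m^{2\gamma r}\le T^\epsilon$. Thus $m\le M\le T^{1+\epsilon}$. Also, $\ln T=O(\log m\log\log m)$, so $\delta\mu\le1$ for large $m$. By (4.2) and (4.3), the gap is at least

$$\frac{(1-\epsilon)(\ln T-1)/(1+\epsilon)}{(1+\epsilon)^3\ln\ln m+O(1)}\ge(1-O(\epsilon))\frac{\ln M}{\ln\ln M}.$$

The reduction, followed by any polynomial-time pricing algorithm, runs in time $N^{O(\log\log N)}$. □

COROLLARY 4.1. *Assume $\mathrm P\ne\mathrm{NP}$. The best ratio achievable in polynomial time is*

- *$(1+o(1))\ln B/\ln\ln B$ for budgets in $\{1,\dots,B\}$;*
- *$(1+o(1))L/\ln L$ for at most $L$ distinct budgets;*
- *$K^{1-o(1)}$ for lists of length at most $K$.*

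*Here each parameter is a fixed constant, and $o(1)$ tends to zero as that constant grows.*

PROOF. The first two statements follow from Theorems 1.1 and 1.2(a), the bound (1.1), and Example 1.1. For the third, Lemma 2.1 gives the ratio $8K$. By (4.2), the instances in Theorem 1.2(a) have lists of length $O(\Lambda^{1+\epsilon})$. A set $V$ with spread within 1 of $K^{1/(1+2\epsilon)}$ therefore gives lists of length at most $K$ and a gap of at least $K^{1-3\epsilon}$, once $K$ is large. □

### 4.2. The Order of Growth Under P ≠ NP

If we give up the leading constant, then $A$ and $J$ may be arbitrary fixed powers of $1/\delta$. The power construction can then be replaced by the following theorem, which keeps the reduction polynomial.

THEOREM 4.2 (Raz and Safra 1997, Dinur et al. 2011). *There is an integer $q$ such that, for every constant $\beta\ge1$, satisfiability instances of size $N$ reduce in polynomial time to constraint systems with at most $q$ variables per constraint over an alphabet of size $(\log N)^{O(1)}$. Satisfiable instances yield value 1, and unsatisfiable ones yield value at most $\lceil\log_2N\rceil^{-\beta}$.*

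PROOF OF THEOREM 1.2(c). Let $\nu=\lceil\log_2N\rceil$ and $\beta=3q+3$. The tests are the constraints, and the answers are their satisfying assignments. A test has a label $(i,\sigma)$ of weight $1/q$ for each of its variables $i$ and each symbol $\sigma$. An answer $x$ carries the labels $(i,x(i))$. Then $A,J\le\nu^{O(1)}$, and a satisfiable constraint system gives a complete labeled system.

Suppose the value is at most $\nu^{-\beta}$, and put $G=\nu^3$. Given a set $S$ of answers, assign to each variable $i$ independently a uniformly random symbol $\sigma$ with $(i,\sigma)\in\lambda(S)$. If there is none, assign any symbol. When $\mathrm{load}_c(S)\le G$, each variable of $c$ has at most $qG$ such symbols. If $S$ also meets $c$, then $c$ is satisfied with probability at least $(qG)^{-q}$. The fraction of these tests is therefore at most $(qG)^q\nu^{-\beta}\le\nu^{-2}$ for large $N$. So the system is $(\delta,G)$-sound with $\delta=\nu^{-2}$.

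Apply Theorem 3.1 with $\epsilon=1/2$, $\kappa=1$, and the multiset $\mathcal B_N$. Condition (3.1) holds once $\nu\ge8$. We have $N\le M\le N^{O(1)}$ and $H_k=O(\log\log N)$. By (4.3), the gap is $\Omega(\log N/\log\log N)=\Omega(\ln M/\ln\ln M)$. □

## 5. Price Ladders and Minimum Cuts

We now add the constraint $p_1\le\dots\le p_n$. Rusmevichientong et al. (2006) showed that revenue is supermodular on this set. For RANK PRICING, it is in fact a sum of pairwise terms, and the standard encoding of ordered variables by cuts applies (Picard and Ratliff 1975, Ishikawa 2003).

THEOREM 5.1. *Under a price ladder, RANK PRICING with $L$ distinct budgets is solved exactly by one minimum cut in a network with $O(nL)$ nodes.*

PROOF. Round each price up to the nearest budget, and lower the prices above $v_L$ to $v_L$. This preserves the ladder and does not reduce revenue. We may thus encode the prices by $z_{i,\ell}=\mathbf 1(p_i\ge v_\ell)$. The feasible encodings are the binary arrays with

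$$z_{i,1}=1,\quad z_{i,L+1}=0,\quad z_{i,\ell+1}\le z_{i,\ell},\quad z_{i,\ell}\le z_{i+1,\ell}.$$

Consider a consumer with budget $v_e$. Let $i_1<\dots<i_m$ be the products on her list that she ranks above every listed product of smaller index. Her affordable products form an initial segment of $1,\dots,n$. She therefore buys the last affordable member of $i_1,\dots,i_m$, if there is one. With $p_{i_0}=0$, her payment is

$$\sum_{j=1}^m(p_{i_j}-p_{i_{j-1}})\,\mathbf 1(p_{i_j}\le v_e).$$

The two kinds of terms in this sum are

$$p_i\mathbf 1(p_i\le v_e)=\sum_{\ell\le e}v_\ell(z_{i,\ell}-z_{i,\ell+1}),$$

$$p_{i'}\mathbf 1(p_i\le v_e)=\sum_{\ell\le L}(v_\ell-v_{\ell-1})\,z_{i',\ell}(1-z_{i,e+1}).$$

Hence the negative of total revenue is a linear function plus a nonnegative combination of terms $z(1-z')$.

Create a node for each variable, and let the value 1 mean the source side of the cut. A term $z(1-z')$ becomes an arc from $z$ to $z'$, with its coefficient as capacity. A linear term becomes an arc from the source or to the sink, up to an additive constant. A constraint $z\le z'$ becomes an arc of infinite capacity from $z$ to $z'$. The fixed variables are merged with the source or the sink. Minimum cuts then correspond to optimal prices. □

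Every price vector obeys some ladder. By Theorem 5.1, finding a ladder that admits revenue $\mathrm{OPT}/\alpha$ is therefore polynomially equivalent to finding prices with that revenue. Theorems 1.1 and 1.2 apply unchanged to the choice of a ladder.

## 6. Conclusion

We determined how well prices can be optimized over a sample of budgets and ranked lists. Rankings let an efficient algorithm improve on the guarantee of a single price by a factor of $\ln\ln M$, and under standard assumptions by no more. Once the order of the prices is supplied, the problem can be solved exactly. The managerial knowledge that Rusmevichientong et al. (2006) encode in a ladder thus cannot, in the worst case, be replaced by efficient computation on the data.

Our bounds are asymptotic, and they do not identify the best ratio when the spread is small. In terms of $M$, we proved the order of growth under $\mathrm P\ne\mathrm{NP}$, but the leading constant only under the stronger assumption of Theorem 1.2(b). Labeled systems of polynomial size with the parameters of §4.1 would remove this difference.

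## Appendix A. Proof of Lemma 4.1

Suppose an assignment satisfies all constraints. Let $S$ consist of the answers that agree with it in every coordinate. Then $S$ meets every test. In each coordinate, a label in $\lambda(S)$ is either $\bot$ or agrees with the assignment. Such labels have total weight 1 at each base test, so the load at every test is at most 1.

Now suppose the value is at most $s$. For a set $S$ of answers in the $r$th power, define

$$f_S(c)=\begin{cases}\mathrm{load}_c(S)^{-t}&\text{if }S\text{ meets }c,\\0&\text{otherwise.}\end{cases}$$

The load is at least 1 whenever $S$ meets $c$, so this is well defined. We prove by induction on $r$ that, for every $S$,

$$E_c[f_S(c)]\le(2\sqrt{as})^r.\tag{A.1}$$

This suffices. If $S$ meets $c$ with load at most $2^{r/t}$, then $f_S(c)\ge2^{-r}$. By Markov's inequality, this has probability at most $(4\sqrt{as})^r$.

For $r=0$, there is one test, one answer, and one label of weight 1, so (A.1) holds. Let $r\ge1$ and $\Phi=(2\sqrt{as})^{r-1}$. Write tests as $c=(c_1,c')$ and answers as $(x_1,x')$. For a base answer $x_1$ and a base label $y$, define the following sets of answers in the $(r-1)$st power:

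$$S[x_1]=\{x':(x_1,x')\in S\},\qquad S_y=\bigcup_{x_1:\ y\in\lambda(x_1)}S[x_1].$$

The union ranges over the answers of all base tests. A label $(y,y')$ belongs to $\lambda(S)$ exactly when $y'\in\lambda(S_y)$. With $W(y)=\mathrm{load}_{c'}(S_y)$, we therefore have

$$\mathrm{load}_c(S)=\sum_{y\in Y_{c_1}}w_{c_1}(y)\,W(y).\tag{A.2}$$

Define an assignment $g_{c'}$ by giving each variable $i$ a bit $\sigma$ that maximizes $W(i,\sigma)$. This assignment depends on $c'$ but not on $c_1$.

Suppose $S$ meets $c$ in an answer $(x_1,x')$, and let $\Delta=\mathrm{load}_{c'}(S[x_1])$. Every $y\in\lambda(x_1)$ has $W(y)\ge\Delta$. These labels have total weight 1, at least half of which is on $\bot$. So (A.2) gives

$$\mathrm{load}_c(S)\ge\frac{W(\bot)+\Delta}{2}\ge\sqrt{W(\bot)\,\Delta}.\tag{A.3}$$

If $g_{c'}$ violates $c_1$, then it differs from $x_1$ at some variable $i$ of $c_1$. The label $(i,g_{c'}(i))$ lies in $Y_{c_1}\setminus\lambda(x_1)$, and $W(i,g_{c'}(i))\ge W(i,x_1(i))\ge\Delta$. In this case, (A.2) also gives

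$$\mathrm{load}_c(S)\ge\Big(1+\frac1{2q}\Big)\Delta.\tag{A.4}$$

For every test $c$, put

$$\Psi(c)=\sum_{\tilde x\in X_{c_1}}f_{S[\tilde x]}(c').$$

In the situation above, both $S[x_1]$ and $S_\bot$ meet $c'$. Hence $\Delta^{-t}\le\Psi(c)$ and $W(\bot)^{-t}=f_{S_\bot}(c')$. Using (A.3) when $g_{c'}$ satisfies $c_1$, and (A.4) otherwise, we obtain

$$f_S(c)\le\Big(1+\frac1{2q}\Big)^{-t}\Psi(c)+\mathbf 1(g_{c'}\text{ satisfies }c_1)\sqrt{f_{S_\bot}(c')\,\Psi(c)}.\tag{A.5}$$

This inequality also holds when $S$ does not meet $c$, since its left side is then zero.

The induction hypothesis, applied for each fixed $c_1$, gives $E[\Psi]\le a\Phi$. For each fixed $c'$, the assignment $g_{c'}$ satisfies at most an $s$ fraction of the constraints. So the induction hypothesis also gives

$$E\big[\mathbf 1(g_{c'}\text{ satisfies }c_1)\,f_{S_\bot}(c')\big]\le s\Phi .$$

Take expectations in (A.5), and apply the Cauchy–Schwarz inequality to the last term. By (4.1),

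$$E[f_S]\le a\Big(1+\frac1{2q}\Big)^{-t}\Phi+\sqrt{s\Phi\cdot a\Phi}\le2\sqrt{as}\,\Phi .$$

This proves (A.1). □
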